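# Security Allocation When Attack Nodes Outnumber Sensors: Sharp Bounds for Diagonal Storage and a Complexity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the placement of at most $\beta$ sensors in a network of $N$ scalar subsystems, $\alpha$ of which receive stealthy, energy-bounded false data. A known scalable method restricts the storage function of a semidefinite program to be diagonal, and is exact under a robustness condition. We observe that no sensor can raise an alarm under that condition, and we ask what the method achieves when sensors matter. We show that the diagonal program always reduces to an obstacle problem on the graph. For $\alpha>\beta$, its allocation is within a factor $\alpha^2$ of optimal if the Laplacian has nonnegative column sums, as in undirected networks. The factor is $(\alpha/(\alpha-\beta))^2$ if every self-loop gain is at least the largest in-degree. Both factors are sharp, and no finite factor holds for $\alpha\le\beta$. For nonnegative column sums and $\alpha>\beta$, we also give a polynomial-time algorithm that respects the sensor budget and has ratio $O(\alpha^2\beta^4)$. For $\alpha=\beta$, achieving the ratio $2^{N^c}$ is NP-hard for every fixed $c$, even on undirected networks.

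## I. Introduction

An operator of a large control network can rarely monitor every subsystem. An adversary who knows where the sensors are can shape false data so that performance degrades while every monitored signal stays below its alarm threshold. The operator therefore needs to place a few sensors well, by a computation that remains feasible as the network grows.

Nguyen, Anand, and Teixeira [1] measure the damage by an energy-constrained output-to-output gain and allocate sensors through a mixed-integer semidefinite program (SDP). Using the Kalman–Yakubovich–Popov lemma for positive systems [2], they show that the storage matrix may be taken diagonal when the unmonitored network is sufficiently robust. In [3], the same authors use this condition to relate a variant of the metric to Katz centrality. They also note that the diagonal program remains an upper bound when the condition fails [3, Remark 2]. A further diagonal upper bound appears in [4], and centrality heuristics for the allocation are tested in [3], [5].

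These studies leave two issues open. First, the robustness condition makes every energy-bounded attack stealthy (Lemma 1). Exactness is thus established only where sensors have no effect, and to our knowledge no bound on the error is known elsewhere. Second, the allocation program has binary variables and one matrix inequality per attack set, even with diagonal storage.

In this paper, we ask whether allocation can be scalable when sensors do have an effect. The answer depends on whether the number $\alpha$ of attack nodes exceeds the sensor budget $\beta$. The contributions are as follows.

- We solve the diagonal SDP in terms of an obstacle problem, with no robustness condition (Theorem 1).
- For $\alpha>\beta$, we find the exact worst-case loss from diagonal storage under each of two conditions on the self-loop gains. For $\alpha\le\beta$ the loss is unbounded (Theorem 2).
- For $\alpha>\beta$ and a Laplacian with nonnegative column sums, we give a polynomial-time allocation whose ratio depends only on $\alpha$ and $\beta$ (Theorem 3).
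- Unless P = NP, even exponential ratios are unattainable in polynomial time if $\alpha=\beta$, or if the column-sum condition is dropped (Theorem 4).

It is classical that an adversary with more inputs than there are sensors can avoid detection [6]. Cancelling an attack's effect at nodes that shield the sensors is also a known device [7]. Our bounds quantify how close such cancellation comes to the diagonal SDP.

Section II states the model and the two problems. Section III analyzes diagonal storage, and Section IV gives the algorithm and its limits. Section V works through an example, and Section VI concludes. Longer proofs are in the Appendix.

**Notation:** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $\mathcal L_2[0,\infty)$, and $\|\cdot\|_2$ is the Euclidean norm. Inequalities and absolute values of vectors are entrywise. We write $e_i$ for a unit vector and $\mathbf 1$ for the all-one vector.

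An *M-matrix* here is an invertible matrix with nonpositive off-diagonal entries and a nonnegative inverse. This class is closed under transposition, taking principal submatrices, and adding nonnegative diagonal matrices. A matrix with nonpositive off-diagonal entries is an M-matrix if its row sums are positive. If it is instead irreducible with zero row sums, its proper principal submatrices are M-matrices [8, Ch. 6]. Every M-matrix $K$ has the following two properties.

- **(M1)** If $x\le y$ on an index set $S$ and $Kx\le Ky$ off $S$, then $x\le y$.
- **(M2)** If $\mathbf 1^\top K\ge0$, then $(K^{-1})_{ij}\le (K^{-1})_{ii}$.

For (M1), invert the principal submatrix off $S$. For (M2), apply (M1) to $K^\top$, $K^{-\top}e_i$, and $(K^{-1})_{ii}\mathbf 1$ with $S=\{i\}$.

## II. Problem Formulation

This section recalls the model of [1] and states the questions to be answered.

### A. Networked control systems under attacks

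Consider a strongly connected digraph on $\mathcal V=\{1,\dots,N\}$. The edge from $j$ to $i$ has weight $A_{ij}\ge0$, with $A_{ii}=0$, and node $i$ has a self-loop gain $\theta_i>0$. Put
$$\ell_i=\theta_i+\sum_jA_{ij},\qquad L=\operatorname{diag}(\ell_i)-A,\qquad \underline\theta=\min_i\theta_i,\qquad \bar\ell=\max_i\ell_i .$$
Then $L$ is an M-matrix and $-L$ is Hurwitz. For an attack set $\mathcal A\subseteq\mathcal V$, let $B$ have the columns $e_a$, $a\in\mathcal A$, and let $b=B\mathbf 1$ be the indicator vector of $\mathcal A$. The attacked network is
$$\dot x=-Lx+B\zeta,\qquad x(0)=0. \tag{1}$$

Each attack signal has energy at most $E$. A sensor at node $m$ raises an alarm if $\|x_m\|^2>\delta_m$. The performance loss is $\|Wx\|^2$, where $W=\operatorname{diag}(w_i)$ and $w_i>0$. Dividing all signals by $\sqrt E$ and multiplying $W$ by $\sqrt E$, we take $E=1$ and use the thresholds $d_i=\sqrt{\delta_i/E}>0$.

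### B. Adversary model

Given a monitor set $\mathcal M$, an attack is *admissible* if $\|\zeta_a\|\le1$ for all $a\in\mathcal A$ and $\|x_m\|\le d_m$ for all $m\in\mathcal M$. The terminal condition $x(\infty)=0$ of [1] then holds because $x,\dot x\in\mathcal L_2$. Define
$$V(\mathcal M,\mathcal A)=\sup_{\zeta\text{ admissible}}\|Wx\|^2,\qquad Q(\mathcal M|\alpha)=\max_{|\mathcal A|=\alpha}V(\mathcal M,\mathcal A). \tag{2}$$
Enlarging $\mathcal A$ cannot decrease $V$.

### C. Defender model

The adversary has type $\alpha_k\in\{1,\dots,N\}$ with probability $\phi_k$. A sensor at node $i$ costs $\kappa_i>0$, and $\kappa(\mathcal M)=\sum_{m\in\mathcal M}\kappa_m$. For an integer budget $\beta\ge1$, the defense cost and its optimum are
$$U(\mathcal M)=\kappa(\mathcal M)+\sum_k\phi_kQ(\mathcal M|\alpha_k),\qquad R=\min_{|\mathcal M|\le\beta}U(\mathcal M). \tag{3}$$

### D. Scalable allocation with effective sensors

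The scalable method of [1] replaces $V$ by
$$V_D(\mathcal M,\mathcal A)=\inf\ \sum_{m\in\mathcal M}\gamma_md_m^2+\sum_{a\in\mathcal A}\psi_a\quad\text{s.t.}\quad Z=\begin{bmatrix}W^2-\operatorname{diag}(\gamma)-L^\top P-PL&PB\\B^\top P&-\operatorname{diag}(\psi)\end{bmatrix}\preceq0. \tag{4}$$
Here $P\succeq0$ is diagonal, $\psi\ge0$, and $\gamma\ge0$ vanishes off $\mathcal M$. Define $Q_D$ and $U_D$ by using $V_D$ in (2) and (3). By [1, Theorem 2], $V_D=V$ whenever
$$V(\emptyset,\mathcal A)\le\min_iw_i^2\,\min_{m\in\mathcal M}d_m^2. \tag{5}$$

**Lemma 1 (Idle sensors).** *Under (5), every attack within the energy bound is admissible, so $V(\mathcal M,\mathcal A)=V(\emptyset,\mathcal A)$. If (5) holds for all pairs that occur in (3), the unique optimal monitor set is empty.*

*Proof.* Such an attack satisfies $w_m^2\|x_m\|^2\le V(\emptyset,\mathcal A)\le w_m^2d_m^2$ for every $m\in\mathcal M$. The second claim follows because sensors have positive cost. ∎

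Useful allocations therefore lie outside (5), which leads to two problems.

**Problem 1 (Price of diagonal storage).** Without (5), what does (4) compute, and how far from optimal can a minimizer of $U_D$ be?

**Problem 2 (Polynomial-time allocation).** When can (3) be approximated in polynomial time, within the budget, and with a ratio independent of the network?

## III. Security Allocation with Diagonal Storage

We first evaluate (4) and then compare it with the true disruption.

### A. Computation of the diagonal bound

Let $\bar d_i=d_i$ for $i\in\mathcal M$ and $\bar d_i=\infty$ otherwise. Define
$$\Phi(y)_i=\min\Big\{\bar d_i,\ \frac{b_i+\sum_jA_{ij}y_j}{\ell_i}\Big\}. \tag{6}$$
This map is monotone and is a contraction in the maximum norm. We call its fixed point $v=v(\mathcal M,\mathcal A)$ the *envelope*. The equation $v=\Phi(v)$ is an obstacle problem: it describes the steady state under unit attacks when each monitored state is clipped at its threshold. Part (a) of the next lemma is an instance of the classical least-element theory [9].

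**Lemma 2 (Envelope).**

*(a) The envelope is the greatest vector satisfying $Lv\le b$ and $v\le\bar d$. The slack $\lambda=b-Lv\ge0$ vanishes outside $S=\{m\in\mathcal M:v_m=d_m\}$. Moreover $0\le v\le\mathbf 1/\underline\theta$, and $v>0$ if $\mathcal A\ne\emptyset$.*

*(b) For $1\le s\le\alpha\le N$,*
$$\max_{|\mathcal A|=\alpha}\|Wv(\mathcal M,\mathcal A)\|_2\le\frac\alpha s\max_{|\mathcal A|=s}\|Wv(\mathcal M,\mathcal A)\|_2 .$$

*Proof.* (a) A vector $y$ satisfies the two inequalities exactly when $y\le\Phi(y)$, and iterating then gives $y\le v$. The claim on $\lambda$ is read off (6). We have $v\ge0$ since $\Phi(0)\ge0$, and $v\le\mathbf 1/\underline\theta$ since $Lv\le\mathbf 1\le L\mathbf 1/\underline\theta$. By (6), $v$ is positive on $\mathcal A$, and positivity spreads along edges.

(b) Nondecreasing submodular set functions are preserved by nonnegative combinations, truncation at a constant, and limits. Iterating (6) from zero shows that each $v_i(\mathcal M,\cdot)$ is such a function, and it vanishes on $\emptyset$. Add the elements of $\mathcal A$ in uniformly random order, and let $\mathcal A_s$ consist of the first $s$. By submodularity the expected increments are nonincreasing, so $\mathbb E\,v(\mathcal M,\mathcal A_s)\ge(s/\alpha)\,v(\mathcal M,\mathcal A)\ge0$. Multiply by $W$ and use convexity of the norm. ∎

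By (a), the envelope is nonincreasing in $\mathcal M$. It is also the unique maximizer of $\mathbf 1^\top y$ subject to $Ly\le b$ and $y\le\bar d$, which is a linear program.

**Theorem 1 (Value of the diagonal program).** *For every $\mathcal M$ and every nonempty $\mathcal A$,*
$$V_D(\mathcal M,\mathcal A)=\|Wv(\mathcal M,\mathcal A)\|_2^2 .$$
*Let $q$ vanish on $S$ and solve $L^\top q=W^2v$ off $S$. Then a minimizer of (4) is*
$$P=\operatorname{diag}(q_i/v_i),\qquad\psi=B^\top q,\qquad\gamma_i=(W^2v-L^\top q)_i/v_i. \tag{7}$$

*Proof.* Put $z=(v,\mathbf 1)>0$. Every feasible point of (4) satisfies
$$0\ge z^\top Zz=\|Wv\|_2^2+2v^\top P\lambda-\sum_m\gamma_mv_m^2-\sum_a\psi_a. \tag{8}$$
Since $v^\top P\lambda\ge0$ and $v_m\le d_m$, its cost is at least $\|Wv\|_2^2$.

Now consider (7). Property (M1) gives $q\ge0$. The vector $\gamma$ vanishes off $S$. It is positive on $S$, because there $-(L^\top q)_m=\sum_iA_{im}q_i\ge0$. Since $P$ vanishes on $S$ and $\lambda$ vanishes off $S$, we get $Zz=(P\lambda,0)=0$. The off-diagonal entries of the symmetric matrix $Z$ are nonnegative, so for every $y$,
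$$y^\top Zy=-\sum_{i<j}Z_{ij}z_iz_j\,(y_i/z_i-y_j/z_j)^2\le0.$$
Thus (7) is feasible. The identity in (8), with $Zz=0$ and $v=d$ on $S$, shows that its cost is $\|Wv\|_2^2$. ∎

**Remark 1.** Forming a diagonal storage matrix from the ratio of a dual and a primal vector is standard for positive systems [10]. In (7) the dual vector is set to zero on the saturated monitors, and this is what removes the need for (5).

### B. Solution to Problem 1

The following lemma connects the envelope with actual attacks. Write $g_i=\sum_jA_{ij}x_j$, and set $\zeta_i=0$ for $i\notin\mathcal A$.

**Lemma 3 (Admissible attacks).**

*(a) Every admissible attack satisfies $\ell_i\|x_i\|\le b_i+\|g_i\|$ and $\|x_i\|\le v_i$ for all $i$. In particular, $V\le V_D$.*

*(b) Every admissible attack satisfies $\|g_m\|\le b_m+\bar\ell\sqrt{2d_m/\underline\theta}$ for all $m\in\mathcal M$.*

*(c) If $\xi\in\mathbb R^N$ satisfies $|L\xi|\le b$ and $|\xi|\le\bar d$, then $V(\mathcal M,\mathcal A)\ge\|W\xi\|_2^2$.*

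*Proof.* (a) We have $\dot x_i+\ell_ix_i=g_i+\zeta_i$ and $\langle x_i,\dot x_i\rangle=0$, so
$$\|\dot x_i\|^2+\ell_i^2\|x_i\|^2=\|g_i+\zeta_i\|^2. \tag{9}$$
This gives the first claim. The vector $(\|x_i\|)_i$ then satisfies the inequalities of Lemma 2(a), so it is at most $v$.

(b) By (a) and (9), $\|x_i\|\le1/\underline\theta$ and $\|\dot x_i\|\le1+(\ell_i-\theta_i)/\underline\theta\le\bar\ell/\underline\theta$. Hence $\ell_m\|g_m\|$ and $\|\dot g_m\|$ are both at most $\bar\ell^2/\underline\theta$. Integration by parts gives
$$\|g_m\|^2=\langle\ell_mg_m-\dot g_m,x_m\rangle-\langle g_m,\zeta_m\rangle\le2\bar\ell^2d_m/\underline\theta+b_m\|g_m\|,$$
which implies the claim.

(c) Inject $(1-\varepsilon)\tau^{-1/2}L\xi$ on $[0,\tau]$ and zero afterwards. The state equals $(1-\varepsilon)\tau^{-1/2}(I-e^{-Lt})\xi$ on $[0,\tau]$ and then decays exponentially. So $\|x_i\|\to(1-\varepsilon)|\xi_i|$ as $\tau\to\infty$, and the attack is admissible for large $\tau$. Let $\varepsilon\to0$. ∎

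We use two conditions on the local controllers.

- **(C1)** $\mathbf 1^\top L\ge0$, that is, $\theta_i\ge\sum_j(A_{ji}-A_{ij})$ for all $i$.
- **(C2)** $\underline\theta\ge\max_i\sum_jA_{ij}$.

Condition (C1) holds for every undirected or weight-balanced network. Either condition can be enforced by raising the self-loop gains. Unlike (5), neither involves the thresholds, the attack energy, or $W$.

**Lemma 4 (Masking the monitors).** *Suppose that (C1) holds and $|\mathcal A|=1$, or that (C2) holds and $\mathcal A\neq\emptyset$. Then $V_D(\mathcal M,\mathcal A)\le V(\mathcal M,\mathcal A\cup\mathcal M)$.*

*Proof.* Apply Lemma 3(c) to $\xi=v(\mathcal M,\mathcal A)$ and the attack set $\mathcal A\cup\mathcal M$. We know that $Lv\le b$, with equality off $\mathcal M$. It remains to check that $(Lv)_m\ge-1$ on $\mathcal M$. In the first case, $\mathbf 1^\top\lambda=1-\mathbf 1^\top Lv\le1$, so $\lambda_m\le1$. In the second case, $(Lv)_m\ge-\sum_jA_{mj}/\underline\theta\ge-1$. ∎

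In particular, under (C2) the diagonal program is exact for all thresholds whenever $\mathcal M\subseteq\mathcal A$.

**Theorem 2 (Price of diagonal storage).** *For $\alpha>\beta$, put*
$$\rho(\alpha)=\alpha^2\ \text{ under (C1)},\qquad\rho(\alpha)=\Big(\frac{\alpha}{\alpha-\beta}\Big)^2\ \text{ under (C2)}.$$

*(a) Under either condition, for $|\mathcal M|\le\beta<\alpha$,*
$$Q(\mathcal M|\alpha)\le Q_D(\mathcal M|\alpha)\le\rho(\alpha)\,Q(\mathcal M|\alpha).$$
*If moreover all types exceed $\beta$, every minimizer $\mathcal M_D$ of $U_D$ within the budget satisfies $U(\mathcal M_D)\le\max_k\rho(\alpha_k)\,R$.*

*(b) Fix $\beta$ and a single type $\alpha>\beta$. Under either condition, the suprema of $Q_D/Q$ and of $U(\mathcal M_D)/R$ over all instances both equal $\rho(\alpha)$.*

*(c) Fix $\beta$ and a single type $\alpha\le\beta$. Both suprema are infinite, even over undirected networks satisfying (C1) and (C2).*

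The proof is in Appendix A.1. For example, under (C2) the loss is at most $4$ when $\alpha\ge2\beta$, and the bound tends to $1$ as $\alpha/\beta$ grows.

## IV. Scalable Allocation Algorithm

Minimizing $U_D$ is still a combinatorial problem. Under (C1), we reduce it approximately to covering the nodes by balls in a metric. We then show that the hypotheses of the resulting algorithm cannot be dropped.

Put $F(\mathcal M)=\max_a\|Wv(\mathcal M,\{a\})\|_2$. Theorem 1 and Lemmas 2–4 give, under (C1),
$$Q(\mathcal M|\alpha)\le\alpha^2F(\mathcal M)^2\ \text{ for all }\alpha,\qquad Q(\mathcal M|\alpha)\ge F(\mathcal M)^2\ \text{ if }\alpha>|\mathcal M|. \tag{10}$$

Add a ground node $0$ with $e_0=0$ and $d_0=\kappa_0=0$. For $i,j\in\mathcal V\cup\{0\}$, define
$$r_{ij}=(e_i-e_j)^\top L^{-1}(e_i-e_j),\qquad\Delta_i(\mathcal M)=\min_{j\in\mathcal M\cup\{0\}}(r_{ij}+d_j).$$
For undirected networks, $r$ is the effective resistance, which is well known to be a metric [11].

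**Lemma 5 (Distance to the monitors).** *Under (C1), $r$ is symmetric and nonnegative and obeys the triangle inequality. For all $i,a\in\mathcal V$,*
$$v_i(\mathcal M,\{a\})\le\Delta_i(\mathcal M)\le(|\mathcal M|+1)\,v_i(\mathcal M,\{i\}).$$

Summing these bounds over all nodes would lose a factor that grows with $N$. To avoid this, we give each node a radius that depends on a target level $t>0$:
$$\sigma_i(t)=\min\big\{[(L+\operatorname{diag}\mu)^{-1}]_{ii}:\ \mu\ge0,\ \|W^{-1}\mu\|_2\le1/t\big\}. \tag{11}$$
This is the smallest static gain from node $i$ to itself that a limited amount of extra self-loop gain could achieve. The extra gains are only a computational device.

**Lemma 6 (Covering radii).** *Assume (C1), and suppose that some $\mathcal M^\star$ has $|\mathcal M^\star|\le\beta$ and $F(\mathcal M^\star)\le t$.*

*(a) $\Delta_i(\mathcal M^\star)\le2(\beta+1)\sigma_i(t)$ for all $i\in\mathcal V$.*

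*(b) If $\Delta_i(\mathcal M)\le\chi\,\sigma_i(t)$ for all $i\in\mathcal V$, then $F(\mathcal M)\le(1+2\beta\chi)\,t$.*

Both lemmas are proved in Appendix A.2. They allow us to use the disjoint-ball method for center problems of Hochbaum and Shmoys [12] and Plesník [13]. Center problems have also been used for hitting-time objectives in [14].

**Algorithm 1.** For each integer power $t$ of $1.01$ in $[F(\mathcal V),\,1.01F(\emptyset)]$, do the following.

1. Compute $\tilde\sigma_i\in[\sigma_i(t),\,1.01\sigma_i(t)]$ for all $i\in\mathcal V$.
2. Form the balls $\mathcal B_i=\{j\in\mathcal V\cup\{0\}:r_{ij}+d_j\le2(\beta+1)\tilde\sigma_i\}$. Skip this $t$ if one of them is empty.
3. Scan the balls in nondecreasing order of $\tilde\sigma_i$. Keep each ball that is disjoint from those already kept.
4. Choose a cheapest element of each kept ball. Let $\mathcal M_t$ be the set of chosen elements other than $0$.

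Among the sets $\mathcal M_t$ of size at most $\beta$, return one that minimizes $\kappa(\mathcal M_t)+\bar\alpha^2F(\mathcal M_t)^2$, where $\bar\alpha=\max_k\alpha_k$.

**Theorem 3 (Polynomial-time allocation).** *Assume (C1) and $p=\sum_{k:\,\alpha_k>\beta}\phi_k>0$. For rational $A,\theta,w,d,\kappa,\phi$, Algorithm 1 runs in time polynomial in the input length. It returns a set $\mathcal M$ with $|\mathcal M|\le\beta$ and*
$$U(\mathcal M)\le p^{-1}\big[13\,\bar\alpha\,\beta(\beta+1)\big]^2R .$$

The proof is in Appendix A.3. The budget and the types are part of the input, and only single-node attack sets are evaluated. For a single type $\alpha=\beta+1$, the ratio is $O(\beta^6)$. The next theorem shows that this guarantee is lost when the adversary has one node fewer.

**Theorem 4 (Limits of scalability).** *Fix an integer $c\ge1$. Unless P = NP, on neither of the following classes is there a polynomial-time algorithm that always returns $\mathcal M$ with $|\mathcal M|\le\beta$ and $U(\mathcal M)\le2^{N^c}R$:*

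*(a) undirected networks satisfying (C1) and (C2), with the single type $\alpha=\beta$;*

*(b) strongly connected digraphs with no gain condition, with the single type $\alpha=\beta+1$.*

The proof is in Appendix A.4. Here too $\beta$ is part of the input. The reductions use numbers of polynomial bit length, which may be exponentially large or small.

## V. Numerical Example

The following example can be computed by hand. Take the undirected path $1-2-3$ with unit edge weights, $\theta_i=2$, $d_i=1/20$, $\kappa_i=0.1$, $W=\operatorname{diag}(1,3,1)$, $\beta=1$, and $\alpha=2$. Conditions (C1) and (C2) hold, while (5) fails. Theorem 1 gives the table below; the set $\{3\}$ is symmetric to $\{1\}$.

| $\mathcal M$ | maximizing $\mathcal A$ | envelope | $Q_D$ |
|---|---|---|---|
| $\emptyset$ | $\{1,2\}$ | $(14,12,4)/30$ | $1.676$ |
| $\{1\}$ | $\{2,3\}$ | $(11,83,101)/220$ | $1.494$ |
| $\{2\}$ | $\{1,3\}$ | $(7,1,7)/20$ | $0.268$ |

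The diagonal program selects node $2$. Lemma 3(c) shows that the first row is exact. With $\xi=(1,0,-1)/3$, it also gives $Q(\{2\}|2)\ge2/9$. One sensor therefore lowers the true defense cost from about $1.676$ to a value between $0.322$ and $0.368$.

This choice is optimal. Lemma 4 gives $V(\{1\},\{1,2\})=\|W(11,63,21)^\top/220\|_2^2>0.74$, which excludes nodes $1$ and $3$.

## VI. Conclusion

Diagonal storage replaces each alarm by a clipped state. Under (C1) or (C2), an adversary with more attack nodes than there are sensors can imitate this clipping by attacking the monitors. This yields sharp guarantees for the diagonal program and, under (C1), a polynomial-time allocation with a ratio independent of the network. At $\alpha=\beta$ the first guarantee fails, and so does the second unless P = NP. The ratio in Theorem 3 is large and is not claimed to be tight. Finding the best polynomial-time ratio remains open.

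## Appendix

### A.1. Proof of Theorem 2

**Part (a).** Lemma 3(a) gives $Q\le Q_D$. Take $s=1$ under (C1) and $s=\alpha-\beta$ under (C2). If $|\mathcal A|=s$, then $|\mathcal A\cup\mathcal M|\le\alpha$. Theorem 1, Lemma 2(b), and Lemma 4 therefore give
$$Q_D(\mathcal M|\alpha)\le(\alpha/s)^2Q_D(\mathcal M|s)\le(\alpha/s)^2Q(\mathcal M|\alpha).$$
If $\mathcal M^\star$ is optimal for (3), then $U(\mathcal M_D)\le U_D(\mathcal M_D)\le U_D(\mathcal M^\star)\le\max_k\rho(\alpha_k)\,R$.

**Parts (b) and (c).** We suppress $\alpha$ in the notation and set $\rho=\infty$ in case (c). It suffices to build families of networks, with sets $\mathcal M_0$ of size at most $\beta$, such that for some $\omega>0$,
$$\limsup Q_D(\emptyset)\le\omega\le\liminf Q_D(\mathcal M_0),\qquad\limsup Q(\mathcal M_0)\le\omega/\rho. \tag{12}$$
Since $Q_D(\mathcal M_0)\le Q_D(\emptyset)$, both then tend to $\omega$. This proves the claim on $Q_D/Q$.

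For the claim on $U(\mathcal M_D)/R$, give each node of $\mathcal M_0$ a cost that exceeds $Q_D(\emptyset)-Q_D(\mathcal M_0)$ and tends to zero. Give every other node the cost $2Q_D(\emptyset)$. Then $\mathcal M_D=\emptyset$. Lemma 3(c) with $\xi=L^{-1}b$ gives $U(\emptyset)=Q_D(\emptyset)\to\omega$, whereas $\limsup R\le\limsup U(\mathcal M_0)\le\omega/\rho$.

Each family below has a parameter $\varepsilon\to0$. We choose the thresholds so small that the last term in Lemma 3(b) is at most $\varepsilon^2$. Performance weights that are not specified are taken so small that those nodes contribute $o(1)$. This is possible because $\|x_i\|\le v_i\le1/\underline\theta$.

*The case $\alpha\le\beta$.* Take an undirected star with center $o$ and $\beta$ leaves, which form $\mathcal M_0$. Let all edges have weight $\varepsilon$, let $\theta=\mathbf 1$, and let $w_o=1$. Both gain conditions hold for small $\varepsilon$. For either monitor set, (6) gives $b_o/(1+\beta\varepsilon)\le v_o\le b_o+\beta\varepsilon$, so we take $\omega=1$.

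Now use the monitor set $\mathcal M_0$. If $o\notin\mathcal A$, then $\|x_o\|\le\beta\varepsilon$. If $o\in\mathcal A$, some leaf is not attacked, and Lemma 3(b) gives $\varepsilon\|x_o\|\le\varepsilon^2$. Hence $Q(\mathcal M_0)\to0$.

*The case (C1).* Take an undirected star with center $o$, $\alpha$ leaves, unit edge weights, and $w_o=1$. One leaf $m$ has gain $1/\varepsilon$, and all other nodes have gain $\varepsilon$. Let $\mathcal M_0=\{m\}$.

Without monitors, summing all equations of $Lv=b$ gives $v_m\le\alpha\varepsilon$. Summing all but the $m$-th gives $v_c-v_m\le\alpha$ for the center $c=o$. So $v_o\le\alpha(1+\varepsilon)$.

With the monitor and $\mathcal A=\mathcal V\setminus\{m\}$, (M1) gives $v\ge u$, where $u_m=0$ and $Lu=\mathbf 1$ off $m$. This linear system remains nonsingular at $\varepsilon=0$, where summing its equations gives $u_o=\alpha$. So we take $\omega=\alpha^2$. Finally, $g_m=x_o$, so Lemma 3(b) gives $\|x_o\|\le1+\varepsilon^2$ for every attack set. This proves (12) with $\rho=\alpha^2$.

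*The case (C2).* Take $\alpha$ sources, $\beta$ further nodes forming $\mathcal M_0$, and $n$ targets. Put $\varepsilon=1/n$ and $\theta=\mathbf 1$. Every non-source receives an edge of weight $1/\alpha$ from every source. Every source receives an edge of weight $\varepsilon/(n+\beta)$ from every non-source. The digraph is strongly connected and satisfies (C2).

Give each target the weight $n^{-1/2}$, so that attacked targets contribute $O(\alpha/n)$. At an unattacked target, $v_i\le1/2$ and $\|x_i\|\le\|g\|/2$, where $g$ is the average of the source states. Attacking all sources gives $v_i\ge1/(2+2\varepsilon)$ at every target, also with the monitors in place. So we take $\omega=1/4$.

If some monitor is not attacked, Lemma 3(b) gives $\|g\|\le\varepsilon^2$. Otherwise at most $\alpha-\beta$ sources are attacked. Every source satisfies $\|x_s\|\le b_s+\varepsilon$, so $\|g\|\le(\alpha-\beta)/\alpha+\varepsilon$. This proves (12) with $\rho=(\alpha/(\alpha-\beta))^2$. ∎

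### A.2. Proofs of Lemmas 5 and 6

**Lemma 5.** On the index set $\{0\}\cup\mathcal V$, with unit vectors $\hat e_i$, consider
$$\hat L=\begin{bmatrix}\mathbf 1^\top L\mathbf 1&-\mathbf 1^\top L\\-L\mathbf 1&L\end{bmatrix}.$$
This matrix is irreducible and has zero row and column sums. By (C1), its off-diagonal entries are nonpositive. Deleting row and column $k$ thus leaves an M-matrix with nonnegative column sums. Let $G^k\ge0$ be its inverse, padded with zeros. For every vector $y$,
$$y-y_k\mathbf 1=G^k\hat Ly. \tag{13}$$
The vector $y=(0,L^{-1}(e_i-e_j))$ satisfies $\hat Ly=\hat e_i-\hat e_j$. Hence, for every $k$,
$$r_{ij}=y_i-y_j=G^k_{ii}+G^k_{jj}-G^k_{ij}-G^k_{ji}.$$
Taking $k=j$ gives $r_{ij}=G^j_{ii}\ge0$. A general $k$ then gives the triangle inequality. Symmetry holds by definition.

Let $v=v(\mathcal M,\{a\})$, and extend $v$ and its slack by $v_0=0$ and $\lambda_0=\mathbf 1^\top Lv\ge0$. Then $\hat Lv=\hat e_a-\lambda$. So $\lambda$ is a probability vector on $\mathcal M\cup\{0\}$, and $v_j=d_j$ whenever $\lambda_j>0$.

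For $j\in\mathcal M\cup\{0\}$, (13) and (M2) give $v_i-v_j\le G^j_{ia}\le r_{ij}$. Since $v_j\le d_j$, this proves the first inequality.

For the second, choose $j$ with $\lambda_j\ge1/(|\mathcal M|+1)$. Then (13) with $k=a$ gives $v_a-d_j=(G^a\lambda)_j\ge r_{aj}\lambda_j$. Hence $r_{aj}+d_j\le(|\mathcal M|+1)v_a$. ∎

**Lemma 6(a).** Let $\mu$ attain (11), and put $K=L+\operatorname{diag}\mu$ and $v=v(\mathcal M^\star,\{i\})$. By the Cauchy–Schwarz inequality, $\mu^\top v\le1$. Also $Kv\le e_i+\operatorname{diag}(\mu)v$. Multiplying by $K^{-1}$ and using (M2) gives
$$v_i\le(K^{-1})_{ii}(1+\mu^\top v)\le2\sigma_i(t).$$
Lemma 5 completes the proof. ∎

**Lemma 6(b).** Delete the rows and columns of $L$ indexed by $\mathcal M^\star$, invert, and pad with zeros to obtain $G\ge0$. For $m\in\mathcal M^\star$, put
$$h_m=e_m-GLe_m=e_m+GAe_m\ge0.$$
This vector agrees with $e_m$ on $\mathcal M^\star$ and satisfies $Lh_m=0$ off $\mathcal M^\star$.

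Let $v=v(\mathcal M,\{a\})$. Two applications of (M1) with the index set $\mathcal M^\star$ give
$$Ge_a\le v(\mathcal M^\star,\{a\}),\qquad v\le Ge_a+\sum_{m\in\mathcal M^\star}v_mh_m .$$
The first shows that $\|WGe_a\|_2\le t$ for every $a$. By Lemma 5, $v_m\le\chi\sigma_m(t)$. The claim therefore follows from the second inequality once we show that
$$\sigma_m(t)\,\|Wh_m\|_2\le2t\qquad(m\in\mathcal M^\star). \tag{14}$$

Fix $m$ and take $\mu=W^2h_m/(t\|Wh_m\|_2)$, which is feasible in (11). Put $\nu=\mu^\top h_m=\|Wh_m\|_2/t$ and $u=G^\top\mu$. Since $u_a=\mu^\top Ge_a$, we have $0\le u\le\mathbf 1$.

The entry $(L^\top u)_j=\mu^\top GLe_j$ equals $\mu_j$ for $j\notin\mathcal M^\star$, and equals $\mu_j-\mu^\top h_j$ for $j\in\mathcal M^\star$. Thus $L^\top u\le\mu-\nu e_m$. With $K=L+\operatorname{diag}\mu$, condition (C1) gives
$$K^\top(2\cdot\mathbf 1-u)\ge\nu e_m+\operatorname{diag}(\mu)(\mathbf 1-u)\ge\nu e_m .$$
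Multiply by $K^{-\top}\ge0$ and read off entry $m$. This yields $2\ge\nu(K^{-1})_{mm}\ge\nu\,\sigma_m(t)$, which is (14). ∎

### A.3. Proof of Theorem 3

Let $\mathcal M^\star$ be optimal for (3). Since $0<F(\mathcal V)\le F(\mathcal M^\star)\le F(\emptyset)$, the algorithm tries some $t$ with $F(\mathcal M^\star)\le t\le1.01F(\mathcal M^\star)$. Consider this $t$.

By Lemma 6(a), every ball meets $\mathcal M^\star\cup\{0\}$. A kept ball that contains $0$ contributes no sensor. The other kept balls contain distinct elements of $\mathcal M^\star$. Hence $|\mathcal M_t|\le\beta$ and $\kappa(\mathcal M_t)\le\kappa(\mathcal M^\star)$.

Every ball $\mathcal B_i$ shares a point $j$ with some kept ball $\mathcal B_k$ that has $\tilde\sigma_k\le\tilde\sigma_i$. If $m$ is the element chosen from $\mathcal B_k$, then
$$\Delta_i(\mathcal M_t)\le r_{ij}+r_{jk}+(r_{km}+d_m)\le6(\beta+1)\tilde\sigma_i\le6.06(\beta+1)\sigma_i(t).$$
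By Lemma 6(b) and $\beta(\beta+1)\ge2$,
$$F(\mathcal M_t)\le1.01\big[1+12.12\,\beta(\beta+1)\big]F(\mathcal M^\star)\le13\beta(\beta+1)F(\mathcal M^\star).$$
By (10) and the selection rule, the output satisfies
$$U(\mathcal M)\le\kappa(\mathcal M^\star)+[13\bar\alpha\beta(\beta+1)]^2F(\mathcal M^\star)^2 .$$
Also by (10), $R\ge\kappa(\mathcal M^\star)+pF(\mathcal M^\star)^2$. The stated ratio follows.

It remains to bound the running time. Each value $F(\mathcal M)^2$ comes from $N$ linear programs and is a positive rational of polynomial length. So polynomially many levels $t$ are tried.

By the Neumann series, the objective of (11) is a nonnegative combination of products of factors $1/(\ell_j+\mu_j)$. Each product is log-convex, so the objective is convex. Its value and gradient are computed by one matrix inversion, and they are bounded in terms of the entries of $L^{-1}$. Its minimum is at least $1/(\ell_i+w_i/t)$. The ellipsoid method [15] minimizes such a function over the feasible set of (11) to additive error $\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$. This implements Step 1. The other steps are elementary. ∎

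### A.4. Proof of Theorem 4

Both reductions start from NP-complete problems [16]. Both use $\theta=\mathbf 1$, so $\|x_i\|\le1$ for all $i$, and a sensor with $d_i=1$ has no effect.

**Part (a).** We reduce from Independent Set. The input is a graph on $\{1,\dots,n\}$ with at least one edge, and an integer $k$ with $2\le k\le n$. Number the edges $f=1,2,\dots$. Put $\pi_f(i)=0$ if $i$ is an endpoint of $f$, and $\pi_f(i)=i$ otherwise. Define an integer matrix with one row per vertex and two columns per edge:
$$C_{i,(f,\iota)}=(n!)^{(n^2+1)\,i\,f+\iota\,\pi_f(i)},\qquad\iota\in\{0,1\}.$$
The two columns of an edge agree in the rows of its endpoints.

*Claim: every square submatrix of $C$ whose rows form an independent set is nonsingular.*

Each term of the determinant is a signed power of $n!$ and corresponds to an assignment of rows to columns. The terms $\iota\,\pi_f(i)$ add between $0$ and $n^2$ to its exponent. An assignment with the largest exponent must therefore maximize $\sum_i i\,f(i)$, where $f(i)$ is the edge assigned to row $i$. Swapping two rows shows that $f(i)$ is then nondecreasing in $i$, which determines every $f(i)$.

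If two rows receive the same edge $f$, they are not its two endpoints. Their values of $\pi_f$ then differ, and the row with the larger value must take $\iota=1$. So the largest exponent is attained exactly once. There are fewer than $n!$ other terms, each smaller by a factor of at least $n!$. This proves the claim.

*The network.* Take one *row node* for each row and one *column node* for each column, $N$ nodes in total. Put
$$\Lambda=N\max_{i,s}C_{is},\qquad\eta=2^{-N^c}/(137N\Lambda^{2k+2}).$$
Join row node $i$ to column node $s$ by an undirected edge of weight $\eta C_{is}/\Lambda$. All weighted degrees are at most $\eta\le1$, so (C1) and (C2) hold and $\bar\ell\le2$. Column nodes have $w=d=1$. Row nodes have $w=\eta$ and $d=\eta^3$. All sensor costs equal $\eta$, and $\alpha=\beta=k$. The instance has polynomial size.

*Independent sets are cheap.* Let $\mathcal M$ be an independent set of $k$ row nodes. Consider an admissible attack on $k$ nodes, and let $X$ be the set of attacked column nodes. At least $|X|$ monitors are not attacked. At each such monitor $m$, Lemma 3(b) gives $\|g_m\|\le3\eta^{3/2}$.

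An unattacked column node has $\|x_s\|\le\eta$, so these nodes together contribute at most $\eta^2$ to $\|g_m\|$. Hence
$$\Big\|\sum_{s\in X}C_{ms}x_s\Big\|\le4\Lambda\sqrt\eta .$$
Choose $|X|$ of these monitors. By the claim, the corresponding integer submatrix is nonsingular. By Cramer's rule, its inverse has absolute row sums at most $\Lambda^k$. Therefore $w_i\|x_i\|\le4\Lambda^{k+1}\sqrt\eta$ on $X$. The same bound holds at all other nodes, where $w_i\|x_i\|\le\eta$. It follows that
$$U(\mathcal M)\le17N\Lambda^{2k+2}\eta<2^{-N^c}/8. \tag{15}$$

*All other sets are expensive.* Let $|\mathcal M|\le k$, and discard its column nodes, which have no effect on $Q$. If fewer than $k$ monitors remain, apply Lemma 4 to any column node $s$. Since $v_s\ge1/2$, this gives $Q(\mathcal M|k)\ge1/4$.

Otherwise $\mathcal M$ consists of $k$ row nodes. Suppose that it contains both endpoints $i,j$ of an edge $f$. Take
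$$\mathcal A=\{(f,0),(f,1)\}\cup(\mathcal M\setminus\{i,j\}).$$
Define $\xi$ by $\xi_{(f,0)}=-\xi_{(f,1)}=1/4$, by $\xi=0$ on $\mathcal M\setminus\{i,j\}$, and by $L\xi=0$ off $\mathcal A$. Property (M1) gives $|\xi|\le\mathbf 1/4$, so $|L\xi|\le b$.

Off $\mathcal A$ we have $|\xi_u|\le|(A\xi)_u|$. Thus $|\xi_u|\le\eta$ at all row nodes, and then $|\xi_u|\le\eta^2$ at the unattacked column nodes. At $i$ and $j$ the contributions of the two attacked column nodes cancel, so $|\xi_i|,|\xi_j|\le\eta^3$. Lemma 3(c) gives $Q(\mathcal M|k)\ge1/8$.

By (15), a $2^{N^c}$-approximation must return an independent set of size $k$ whenever one exists.

**Part (b).** We reduce from Exact Cover by 3-Sets, with $3k$ elements. Take one node per element, one node per triple, and a hub $h$, for $N$ nodes in total. Put
$$H=3N^22^{N^c},\qquad\eta=\tfrac12(1+3kH)^{-2}.$$
Each element sends edges of weight $H$ to the hub and to the triples that contain it. It receives an edge of weight $\eta/N$ from the hub and from every triple. The digraph is strongly connected, and $\bar\ell=1+3kH$.

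Triples have $d=\eta$, and all other nodes have $d=1$. The hub has $w=1$, and all other nodes have $w=1/H$. All sensor costs equal $H^{-2}$. Finally, $\beta=k$ and $\alpha=k+1$.

Suppose that $\mathcal M$ is an exact cover. Then $g_h=\sum_{m\in\mathcal M}g_m$, and Lemma 3(b) gives $\|g_m\|\le2$ for each $m\in\mathcal M$. By Lemma 3(a), $\|x_h\|\le(2k+1)/(1+3kH)\le1/H$. Hence
$$U(\mathcal M)\le2N/H^2<2^{-N^c}/(4N^2).$$

Any other set $\mathcal M$ of size at most $k$ leaves some element $s$ outside all monitored triples. Let $\xi=L^{-1}e_s$, so that $0\le\xi\le\mathbf 1$. Then $\xi_u\le\eta$ at all other elements, and hence at all monitored triples. Also $\xi_s\ge1/2$, so $\xi_h\ge H/(2+6kH)\ge1/(2N)$. Lemma 3(c) gives $U(\mathcal M)\ge1/(4N^2)$.

A $2^{N^c}$-approximation must therefore return an exact cover whenever one exists. ∎
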